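# Hyperparameter Ensembles for Local Adaptivity and the Exact Price of Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles that vary both random seeds and hyperparameters have been observed to beat ensembles that vary only one of the two. We prove that the combination can change the rate of convergence. For networks in the kernel regime, the plain median or majority vote of one fixed hyper-deep ensemble behaves as if weight decay had been tuned separately at every test point, up to a factor $n^{o(1)}$. This holds for every kernel, design and target, and uses no validation data. The ensemble is therefore nearly minimax on spatially inhomogeneous Sobolev classes, where deep ensembles and all other linear methods are polynomially suboptimal. Both sources of diversity are needed: on an explicit problem, every deep ensemble and every fixed-initialization ensemble has constant excess error, while ours has at most $1/n$. Finally, we determine the price of voting instead of tuning. For step functions, the best fixed-weight ensemble loses a factor $2^{\sqrt{\log_2 n}}$, up to logarithms.

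## 1 Introduction

The members of an ensemble can be made different through their random seeds [2] or through their hyperparameters [3]. Wenzel et al. [1] picture trained models on a grid with these two axes. A deep ensemble is a *column*, a fixed init hyper ensemble is a *row*, and a *hyper-deep ensemble* draws on the whole *block*. The block does best in their experiments, and they close by asking which types of diversity matter.

The usual explanation, that diverse errors average out, gives both axes the same role. It also promises little for wide networks. In the kernel regime, a fixed average of outputs is linear in the labels, and linear estimators cannot adapt to a target that is smooth in some places and rough in others.

Ensembles of classifiers, however, average probabilities or votes. This nonlinearity gives the two axes different roles. Fix a test point. If a weight decay is too small for that point, its seeds disagree and their votes cancel. If it is too large, its seeds may agree on a wrong answer. Now give more votes to the smaller weight decays. The outcome is then decided by the least regularized models that agree with one another. The hyperparameters supply a range of scales, and the seeds determine at each point which scales abstain.

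We have two goals. First, we turn this observation into a pointwise guarantee and show that neither a row nor a column can provide it. Second, we quantify its cost, since votes never cancel exactly.

### 1.1 Related work

**Theory of ensembles.** Randomized priors make wide deep ensembles sample from a Gaussian process posterior [4, 5], and we use that model for the members. Exact risks of ensembles of convex estimators are derived in [6, 7]. Ridge estimators can be aggregated so as to match the best *global* weight decay [8]. The smoothing of hard decisions by randomization is analyzed in [9]. We know of no earlier result in which fixed ensemble weights give pointwise adaptation.

**Spatial adaptivity.** Linear estimators are polynomially suboptimal for inhomogeneous smoothness [10], which is a standard argument for feature learning over kernels [11]. Several hierarchical Gaussian process priors also fail to adapt spatially [12], so Bayesian averaging over a hyperparameter is not a general remedy.

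The closest work is Lepski's method and its relatives [13, 14, 15, 16]. They compare estimators across scales at each point, using explicit thresholds, and lose only logarithmic factors. We take our benchmark from them. Our question is whether an ordinary ensemble, with no such rule, can reach it. We also use the folklore fact that geometric weights let a weighted vote compute a decision list.

### 1.2 Contributions

**(a) Pointwise tuning.** An equally weighted hyper-deep ensemble of $n^{o(1)}$ members reaches the pointwise benchmark up to $n^{o(1)}$, for all kernels and designs (Section 3). A version holds for arbitrary training algorithms.

**(b) Separation from rows and columns.** This ensemble improves the exponent of the learning curve on Sobolev classes. Removing the seeds, the hyperparameters or the vote can each cost a constant excess error (Section 4).

**(c) The exact price.** We prove upper and lower bounds of $2^{\sqrt{\log_2 n}}$ that match up to logarithms. The lower bound allows any number of members, any fixed weights and any dependence between seeds (Section 5).

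## 2 Background

We observe $y_i=\eta(x_i)+\varepsilon_i$ for $i\le n$. Given the inputs, the $\varepsilon_i$ are independent and satisfy $\mathbb E e^{t\varepsilon_i}\le e^{t^2/2}$. This covers standard Gaussian noise. It also covers labels in $\{\pm1\}$, where the Bayes label is $\operatorname{sign}\eta(x)$. Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may change between lines.

### 2.1 Ensemble members in the kernel regime

Let $\phi$ be a feature map into a Hilbert space $\mathcal H$, such as the tangent features of a network. A member has a weight decay $\lambda>0$ and a seed amplitude $\kappa\ge0$. Its seed consists of a standard Gaussian initialization $\theta_0$ and standard Gaussian label jitter $\zeta$, independent of each other and of the data. As in [4, 5], it solves

$$\min_\theta\ \sum_i\big(y_i+\kappa\zeta_i-\langle\theta,\phi(x_i)\rangle\big)^2+\lambda\big\|\theta-\kappa\theta_0/\sqrt\lambda\big\|^2 .$$

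For a test point $x$, set $g=(\sum_i\phi(x_i)\otimes\phi(x_i)+\lambda)^{-1}\phi(x)$ and $w_i=\langle g,\phi(x_i)\rangle$. The member outputs

$$F(x)=f_\lambda(x)+\kappa\,\xi_\lambda(x),\qquad f_\lambda(x)=\sum_iw_iy_i,\qquad \xi_\lambda(x)=\sum_iw_i\zeta_i+\sqrt\lambda\langle g,\theta_0\rangle. \tag{1}$$

In infinite dimension, (1) is the definition, with $\langle\cdot,\theta_0\rangle$ an isonormal process. The variable $\xi_\lambda(x)$ is centered Gaussian with variance

$$s_\lambda(x)^2=\sum_iw_i^2+\lambda\|g\|^2=\langle g,\phi(x)\rangle. \tag{2}$$

By the spectral theorem, $\sqrt\lambda\,s_\lambda(x)$ is nondecreasing in $\lambda$.

### 2.2 The pointwise benchmark

The bias of $f_\lambda$ is $b_\lambda(x)=\sum_iw_i\eta(x_i)-\eta(x)$. By (2), its stochastic error has scale at most $s_\lambda(x)$. A bias can vanish by accident at one value of $\lambda$, so, as in [13], we use an envelope:

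$$B_\lambda(x)=\sup_{0<\lambda'\le\lambda}\Big(|b_{\lambda'}(x)|-\sqrt{\log n}\;s_{\lambda'}(x)\Big)_+ .$$

The benchmark is $\inf_\lambda\{B_\lambda(x)+s_\lambda(x)\}$. The best $\lambda$ depends on the point $x$ and on the unknown $\eta$.

## 3 Hyper-deep ensembles tune themselves pointwise

We call any ensemble drawn from the block hyper-deep. Ours is fixed in advance. Put $\beta=4\sqrt{\log n}$.

> **Algorithm 1.** Input: weight decays $\lambda_0<\dots<\lambda_J$, with $J\le\log n$.
> 1. Let $K$ be the smallest odd integer with $K\ge48\cdot2^J\log n$.
> 2. For each $j$, train $K2^{J-j}$ members with independent seeds, weight decay $\lambda_j$ and amplitude $\kappa_j=4(J+1)\beta\,2^{J-j}$.
> 3. Return the median $\hat\eta(x)$ of all the outputs.

**Theorem 3.1.** *For every feature map, design, target and test point $x$, with probability at least $1-n^{-2}$,*

$$|\hat\eta(x)-\eta(x)|\le\min_{j\le J}\Big\{B_{\lambda_j}(x)+C\,2^{J-j}(\log n)^2\,s_{\lambda_j}(x)\Big\},$$

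*where $C$ is an absolute constant.*

The factor $2^{J-j}$ decreases along the grid, so the grid can afford to become coarser.

**Corollary 3.2.** *Let $1\le R\le n^{O(1)}$, $J=\lfloor\sqrt{\log_2R}\rfloor$ and $\lambda_j=2^{j^2}\lambda_0$. The ensemble has $O(4^J\log n)=n^{o(1)}$ members, and with probability at least $1-n^{-2}$,*

$$|\hat\eta(x)-\eta(x)|\le\inf_{\lambda\in[\lambda_0,R\lambda_0]}\Big\{B_\lambda(x)+C\,2^{\sqrt{\log_2R}}(\log n)^2\,s_\lambda(x)\Big\}.$$

The proofs for this section are in Appendix A.

**Votes and probabilities.** The sign of $\hat\eta(x)$ is the majority vote. It is the Bayes label whenever $|\eta(x)|$ exceeds the bound in Theorem 3.1. The same holds for averaging the probabilities $1/(1+e^{-F(x)/T})$, after adding $T(J+5)$ to that bound. The median also gives a class probability $(1+\hat\eta)/2$, whose excess Brier score is $(\hat\eta-\eta)^2/4$.

**An efficient variant.** At a lower confidence level, two rows of the grid suffice.

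**Proposition 3.3.** *Let $\delta\in(0,1)$, $1\le R\le n^{O(1)}$, $J=\lfloor\log_4R\rfloor$, $\lambda_j=4^j\lambda_0$ and $\kappa=(J+1)\beta/\delta$. Draw one seed. For each $j\le J$, train two members with seeds $\pm(\theta_0,\zeta)$ and give each weight $2^{-j}$. With probability at least $1-\delta-n^{-2}$, the error of the weighted median at $x$ is at most*

$$\inf_{\lambda\in[\lambda_0,R\lambda_0]}\big\{B_\lambda(x)+C\delta^{-1}(J+1)(\log n)\,s_\lambda(x)\big\}.$$

**Beyond the kernel regime.** Subsampling can replace the Gaussian seeds. Let the data be i.i.d. with binary labels, and take any $J+1$ randomized training algorithms, for instance SGD on a finite network with increasing weight decay. Train $K2^{J-j}$ copies of algorithm $j$, each on its own random subsample of size $n_0=\lfloor n/\lceil384\cdot4^J\log n\rceil\rfloor\ge1$. Let $e_j(x)$ be the probability that algorithm $j$, trained on $n_0$ fresh points, misses the Bayes label at $x$.

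**Proposition 3.4.** *Suppose that for some $j$, which may depend on $x$, we have $e_j(x)\le2^{-J-4}$ and $e_i(x)\le1/2$ for all $i<j$. Then the majority vote is the Bayes label at $x$ with probability at least $1-n^{-2}$.*

The less regularized models only need to match a coin flip, and the more regularized ones may be always wrong.

## 4 Comparison with deep and fixed init ensembles

### 4.1 Rates for inhomogeneous targets

Let $\mathcal H=H^m(\mathbb R^d)$ for an integer $m>d/2$, with $\|u\|^2=\sum_{|\alpha|\le m}c_\alpha\|\partial^\alpha u\|_{L^2}^2$ and all $c_\alpha>0$. This includes the Matérn kernel of order $m-d/2$. For odd $d$ it includes the Laplace kernel, a common proxy for the ReLU tangent kernel [17].

Let the inputs be i.i.d. from a distribution $\mu$ with a density, and let $|\eta|\le1$. We use Corollary 3.2 on the range $[n^{-4m},n]$ and clip $\hat\eta$ to $[-1,1]$.

Fix $D\ge1$. Let $Q$ be the cube with center $x$ and half-side $r\in[1/n,1]$, and let $N=n\mu(Q)>0$. We call $Q$ *admissible* if:

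- the density is at least $\mu(Q)/(D\operatorname{vol}Q)$ on $Q$;
- $r^m\le N^{-1/2}$, and some polynomial $P$ of degree less than $m$ satisfies $\sup_Q|\eta-P|\le N^{-1/2}$.

**Theorem 4.1.** *For every $x$ and every admissible cube at $x$, with probability at least $1-2n^{-2}$,*

$$|\hat\eta(x)-\eta(x)|\le C\,2^J(\log n)^{2+d/2}N^{-1/2}=n^{o(1)}N^{-1/2}.$$

*The constant depends only on $\mathcal H$ and $D$.*

The order $N^{-1/2}$ cannot be improved. For $N\ge1$ and Gaussian noise, the targets $0$ and $N^{-1/2}\mathbf 1_Q$ give samples at Kullback–Leibler divergence $1/2$. Since the bound is pointwise, it can be integrated against any test distribution. One ensemble thus serves all covariate shifts.

**Corollary 4.2.** *Let the density be bounded above and away from zero on $[-1,2]^d$. Let $1\le p<\infty$, and let $\nu$ be an integer with $d/p<\nu\le m$. Uniformly over $\eta$ in the unit ball of $W^{\nu,p}(\mathbb R^d)$ with $|\eta|\le1$,*

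$$\mathbb E\int_{[0,1]^d}(\hat\eta-\eta)^2\le n^{-\frac{2\nu}{2\nu+d}+o(1)}.$$

*For $p<2$ and Gaussian noise, every estimator that is affine in the labels has worst-case risk at least $c\,n^{-2\nu'/(2\nu'+d)}$, where $\nu'=\nu-d/p+d/2<\nu$.*

The first exponent is the minimax one, and the ensemble attains it without knowing $\nu$ or $p$. The second statement is classical [10]. By (1), it applies to both the mean and the median of a deep ensemble of any size, with any fixed hyperparameters. For $d=1$, $\nu=2$ and $p=1$, the two rates are $n^{-4/5+o(1)}$ and $n^{-3/4}$. The proofs are in Appendix B.

### 4.2 Both sources of diversity are necessary

We now allow the baselines to be tuned with full knowledge of the labels and the target.

- A **row** uses one seed and any set of pairs $(\lambda,\kappa)$. It predicts by any nondecreasing function of the members' outputs. This function is shared by all test points and may also depend on the seed. It covers greedy selection [3] and arbitrary temperatures.
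- A **column** chooses one pair $(\lambda,\kappa)$ and a size, and then draws independent seeds. It averages votes, probabilities or outputs.
- An **averaged block** chooses any pairs $(\lambda,\kappa)$ and nonnegative weights, and then draws independent seeds. It averages outputs.

Ties are broken by a fair coin.

**Theorem 4.3.** *For every large $n$ divisible by $8$, there is a fixed-design binary problem with $|\eta|\ge1/4$ on which the expected excess classification errors, at a uniformly chosen design point, are as follows.*

| Ensemble | Excess error |
|---|---|
| every row | $\ge2^{-13}$ |
| every column | $\ge2^{-6}$ |
| every averaged block | $\ge2^{-6}$ |
| two rows (Proposition 3.3, range $[1/n,n]$, $\delta=n^{-1/4}$) | $\le2n^{-1/4}$ |
| hyper-deep (Corollary 3.2, range $[1/n,n]$) | $\le1/n$ |

The problem, given in Appendix C, has two groups of inputs. One has a weak but informative feature, which needs a small weight decay. The other has equally weak features that only memorize noise. Disagreement between seeds tells the two situations apart.

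## 5 The price of voting

The factor $2^{\sqrt{\log_2R}}$ is larger than the logarithm paid by Lepski's rule. We show that a loss of this form is unavoidable.

Take the kernel $e^{-|x-x'|}$ on $\mathbb R$, the inputs $x_i=i/n$ for $|i|\le n$, standard Gaussian noise and the test point $0$. The targets are the steps

$$\eta_N(x)=\mathbf 1\{|x|>N/n\},\qquad N=1,\dots,n.$$

If $N$ is known, a single model estimates $\eta_N(0)=0$ to within $N^{-1/2}$, up to logarithms.

A *fixed-weight ensemble* is any finite family of members with deterministic nonnegative weights and deterministic hyperparameters $\lambda\le n$ and $\kappa\le\sqrt n$. The seeds may be independent, shared or coupled in any other way. The bound on $\lambda$ excludes members that predict $0$ whatever the data. The ensemble *has price* $\Gamma\ge1$ if its weighted median satisfies

$$\mathbb P_{\eta_N}\big(|\hat\eta(0)|>\Gamma N^{-1/2}\big)\le1/n\qquad\text{for all }N\le n.$$

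**Theorem 5.1.** *Every fixed-weight ensemble with price $\Gamma$ satisfies*

$$\Gamma\ge c\,\frac{2^{\sqrt{\log_2n}}}{\log n}.$$

*Algorithm 1 with $J=\lfloor\sqrt{\log_2n}\rfloor$ and $\lambda_j=4^{j^2}/n$ has price $C\,2^{\sqrt{\log_2n}}(\log n)^{5/2}$.*

Algorithm 1 with this grid is therefore optimal up to logarithms. The universal grid of Corollary 3.2 is optimal up to the constant in the exponent.

The proof, in Appendix D, plays two constraints against each other. Each range of scales must outvote all smoother scales, so the weights must keep doubling. Heavy members leak noise into the vote, so the weights can double only about $\log_2\Gamma$ times.

## 6 Discussion

**Scope.** Apart from Proposition 3.4, our results concern squared-loss training in the kernel regime. The amplitudes are larger than those of posterior sampling, and the constants are not practical. We prescribe the ensemble, and we do not prove that the greedy search of [1] finds it or that this mechanism accounts for the gains observed there.

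**Several hyperparameters.** The argument uses a single ordering from less to more regularized models. Layerwise weight decays give only a partial order. What a vote can achieve in that setting remains open.

# Supplementary Material

We write $\psi(u)=\mathbb E\operatorname{sign}(u+G)$ for $G\sim\mathcal N(0,1)$. This function is odd and increasing, and $\psi(u)\le u$ for $u\ge0$.

## A Further details about pointwise tuning

### A.1 Preliminary lemmas

We condition on the design, drop the argument $x$, and write $f_i,s_i$ for $f_{\lambda_i},s_{\lambda_i}$. In Theorem 3.1, $n$ serves only as a confidence parameter.

**Lemma A.1.** *With probability at least $1-2(J+1)n^{-3}$, we have $|f_i-\eta|\le B_{\lambda_j}+\beta s_i$ for all $i\le j\le J$.*

*Proof.* By (2) and the sub-Gaussian tail bound, the stochastic error of $f_i$ exceeds $\sqrt{6\log n}\,s_i$ in absolute value with probability at most $2n^{-3}$. Its bias is at most $B_{\lambda_j}+\sqrt{\log n}\,s_i$, and $1+\sqrt6<4$. ∎

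**Lemma A.2.** *Let $V$ be a sum of at most $K2^{J+1}$ independent variables in $[-1,1]$, with $\mathbb EV\ge K/2$. Then $\mathbb P(V\le0)\le n^{-3}$.*

*Proof.* Hoeffding's inequality gives the bound $\exp(-K/2^{J+4})$. ∎

### A.2 Main results

**Proof of Theorem 3.1.** The minimizing index $j$ is deterministic given the design. Condition on labels for which Lemma A.1 holds, and put

$$t=\eta+B_{\lambda_j}+\big(\beta+\kappa_j\sqrt{2(J+4)}\big)s_j .$$

Each member votes $+1$ if $F\le t$ and $-1$ otherwise. We bound the expected total vote $V$ level by level.

- For $i<j$, we have $t-f_i\ge-\beta s_i$, so each vote has mean at least $-\psi(\beta/\kappa_i)\ge-\beta/\kappa_i$. Level $i$ contributes at least $-K/(4(J+1))$. Together these levels contribute at least $-K/4$.
- At level $j$, $\mathbb P(F>t)\le e^{-(J+4)}\le2^{-J-4}$. This level contributes at least $K2^{J-j}-K/8$.
- The levels $i>j$ contain $K2^{J-j}-K$ members in total.

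Hence $\mathbb EV\ge5K/8$. By Lemma A.2, $\hat\eta\le t$ except with probability $n^{-3}$. The lower bound on $\hat\eta$ is symmetric. The total failure probability is at most $(2J+4)n^{-3}\le n^{-2}$. Since $J\le\log n$, the coefficient of $s_j$ in $t$ is at most $C2^{J-j}(\log n)^2$. ∎

**Averaged probabilities.** Replace each vote by $\tanh((t'-F)/2T)$, where $t'=t+T(J+5)$. For $i<j$, this is bounded below by an odd function of $G+\beta/\kappa_i$ with values in $[-1,1]$. The densities of $G$ and $G+u$ are within $|u|$ in $L^1$, so the mean is again at least $-\beta/\kappa_i$.

At level $j$ we lose at most a further $K/16$, because $\tanh((J+5)/2)\ge1-2^{-J-4}$. Thus $\mathbb EV\ge K/2$ and Lemma A.2 applies. If $t'\le0$, then $V>0$ implies that the average probability is below $1/2$. The other sign is symmetric.

**Proof of Corollary 3.2.** Every $\lambda$ in the range satisfies $\lambda_j\le\lambda<2^{2j+1}\lambda_j$ for some $j\le J$. Then $B_{\lambda_j}\le B_\lambda$ and $s_j\le\sqrt{\lambda/\lambda_j}\,s_\lambda\le2^{j+1/2}s_\lambda$. ∎

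**Proof of Proposition 3.3.** Let $j$ minimize $B_{\lambda_j}+(1+\kappa)\beta s_j$, and let $t$ be $\eta$ plus this minimum. With probability at least $1-\delta-n^{-2}$, the following all hold: the event of Lemma A.1, $|\xi_{\lambda_j}|\le\beta s_j$, and $\kappa|\xi_{\lambda_i}|\ge\beta s_i$ for every $i$. Here the last inequality fails with probability at most $\beta/\kappa=\delta/(J+1)$ for each $i$.

On this event, each level $i<j$ has at least one output at most $t$, and level $j$ has both. Since $2^{-j}>\sum_{j<i\le J}2^{-i}$, the weighted median is at most $t$. The other side is symmetric. Finally, each $\lambda$ in the range has a grid point $\lambda_i\le\lambda$ with $s_i\le2s_\lambda$. ∎

**Proof of Proposition 3.4.** Let a member vote $+1$ if it returns the Bayes label and $-1$ otherwise. The same count gives $\mathbb EV\ge7K/8$. The conditional mean of $V$ given the sample is a U-statistic of order $n_0$, with kernel bounded by $K2^{J+1}$. By Hoeffding's inequality for U-statistics [18], it falls more than $K/4$ below its mean with probability at most $\exp(-\lfloor n/n_0\rfloor/2^{2J+7})\le n^{-3}$. Given the sample, the votes are independent, so Lemma A.2 concludes. ∎

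## B Further details about the local rates

### B.1 Problem statement

We view $g$ as a function, so that $w_i=g(x_i)$ and

$$\sum_ig(x_i)u(x_i)+\lambda\langle g,u\rangle=u(x)\qquad\text{for all }u\in\mathcal H. \tag{3}$$

For $U\subseteq\mathbb R^d$, define the energy $E_U(u)=\sum_{x_i\in U}u(x_i)^2+\lambda\|u\|_U^2$, where $\|\cdot\|_U$ restricts the integrals to $U$. Then $E_{\mathbb R^d}(g)=g(x)=s_\lambda^2$. Let $|u|_{l,U}$ be the $L^2$ seminorm of order $l$.

For odd $q\ge3$, partition $Q$ into $q^d$ cells of side $h=2r/q$. Partition each cell into $M_0^d$ subcells, where $M_0=M_0(m,d)$ is large. In both lemmas below, we assume that every subcell contains at least $k>0$ inputs and that

$$\lambda\le\lambda_*:=kh^{2m-d}.$$

### B.2 Preliminary lemmas

The first lemma is a standard sampling inequality (compare [20]). The second adapts to ridge regression the energy argument used for interpolation in [21].

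**Lemma B.1.** *For every cell $U$ and every $u\in\mathcal H$,*

$$\sup_Uu^2+\sum_{l\le m}h^{2l-d}|u|_{l,U}^2\le C\,\frac{h^{2m-d}}{\lambda}E_U(u).$$

*In particular, $s_{\lambda_*}^2\le C/k$.*

*Proof.* Rescale $U$ to the unit cube. The Bramble–Hilbert lemma and the Sobolev embedding [19] give a polynomial $P_u$ of degree less than $m$ with $\|u-P_u\|_{H^m}+\sup|u-P_u|\le C|u|_m$.

In each subcell, let $z_a$ be the input at which $|u|$ is smallest. All norms on these polynomials are equivalent, so $\sup|\nabla P_u|\le C\sup|P_u|$. For $M_0$ large it follows that

$$\sup|P_u|\le2\max_a|P_u(z_a)|\le2\max_a|u(z_a)|+C|u|_m .$$

Also $\max_au(z_a)^2\le k^{-1}\sum_{x_i\in U}u(x_i)^2$. Scaling back, the left side of the lemma is at most $C(k^{-1}\sum_{x_i\in U}u(x_i)^2+h^{2m-d}|u|_{m,U}^2)$. Now use $1/k\le h^{2m-d}/\lambda$.

Taking $u=g$ on the central cell gives $s_{\lambda_*}^4\le Cs_{\lambda_*}^2/k$. ∎

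**Lemma B.2.** *There is a choice $q\asymp\log n$, depending only on $n$ and $\mathcal H$, with the following property. If $Q'$ is $Q$ without its outer layer of cells, then $E_{\mathbb R^d\setminus Q'}(g)^{1/2}\le n^{-4m-1}s_\lambda$.*

*Proof.* Let $Q_\ell$ be the central cube of $(2\ell+1)^d$ cells. Put $e_\ell=E_{\mathbb R^d\setminus Q_\ell}(g)$ and $S=Q_{\ell+1}\setminus Q_\ell$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $Q_\ell$ and to $1$ outside $Q_{\ell+1}$, with $|\partial^\alpha\chi|\le Ch^{-|\alpha|}$.

Equation (3) with $u=\chi g$ has right side zero, so $e_{\ell+1}\le\lambda\|g\|_S\|\chi g\|_S$. By the Leibniz rule and Lemma B.1,

$$\|\chi g\|_S^2\le C\sum_{l\le m}h^{2l-2m}|g|_{l,S}^2\le CE_S(g)/\lambda .$$

Hence $e_{\ell+1}\le CE_S(g)=C(e_\ell-e_{\ell+1})$. This gives $e_\ell\le(C/(C+1))^\ell s_\lambda^2$, and we take $\ell=(q-3)/2$. ∎

### B.3 Main results

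**Proof of Theorem 4.1.** Put $k=N/(2D(qM_0)^d)$. If $k<16\log n$, then $N\le C(\log n)^{d+1}$ and the claim follows from clipping. Otherwise, Chernoff bounds show that with probability at least $1-n^{-2}$, every subcell contains at least $k$ inputs and $Q$ contains at most $2N$. Since $n^{-2}\le h\le r\le1$, we have $\lambda_*\in[n^{-4m},n]$.

Fix $\lambda\le\lambda_*$. Let $u=\chi P$, where now $\chi$ equals $1$ on $Q'$ and $0$ outside $Q$. We have $|P|\le2$ on $Q$, and hence $|\partial^\alpha P|\le Cr^{-|\alpha|}$ there. Put $\mathcal A=\sum_\alpha(-1)^{|\alpha|}c_\alpha\partial^{2\alpha}$. Equation (3) and integration by parts give

$$b_\lambda=\big(P(x)-\eta(x)\big)+\sum_iw_i(\eta-u)(x_i)-\lambda\int g\,\mathcal Au .$$

The first term is at most $N^{-1/2}$ in absolute value. We bound the others by Cauchy–Schwarz.

- Inputs in $Q'$ contribute at most $N^{-1/2}\sqrt{2N}\,s_\lambda$ to the sum.
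- The other inputs contribute at most $3\sqrt n\,n^{-4m-1}s_\lambda$, by Lemma B.2.
- On $Q\setminus Q'$ we have $|\mathcal Au|\le Ch^{-2m}\le Cn^{4m}$. By Lemma B.2, this part of the last term is at most $C\sqrt\lambda\,n^{-1}s_\lambda\le Cs_\lambda$.
- On $Q'$ we have $|\mathcal Au|\le Cr^{1-m}$, since $\deg P<m$. Lemma B.1 gives $\|g\|_{L^2(Q)}\le Ch^ms_\lambda/\sqrt\lambda$. This part is therefore at most $C\sqrt{\lambda_*}\,h^mr^{d/2+1-m}s_\lambda\le C\sqrt k\,r^{m+1}s_\lambda\le Cs_\lambda$, by admissibility.

Thus $|b_\lambda|\le N^{-1/2}+Cs_\lambda$ for all $\lambda\le\lambda_*$, so $B_{\lambda_*}\le N^{-1/2}$ for large $n$. Lemma B.1 gives $s_{\lambda_*}\le C(\log n)^{d/2}N^{-1/2}$. Apply Corollary 3.2 with $\lambda=\lambda_*$. ∎

**Proof of Corollary 4.2.** Let $\Lambda=1+(\mathcal M|\nabla^\nu\eta|^p)^{1/p}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator over cubes. By the Bramble–Hilbert lemma and the Sobolev embedding, $\eta$ is within $C\Lambda(x)r^\nu$ of a polynomial of degree less than $\nu$ on $Q$.

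So $r=c(n\Lambda(x)^2)^{-1/(2\nu+d)}$ gives an admissible cube if $r\ge1/n$. Theorem 4.1 then yields

$$\mathbb E(\hat\eta(x)-\eta(x))^2\le\frac{n^{o(1)}}{nr^d}\le n^{-\frac{2\nu}{2\nu+d}+o(1)}\Lambda(x)^{\frac{2d}{2\nu+d}}.$$

If $r<1/n$, the same bound holds by clipping. On $[0,1]^d$, the function $\Lambda$ is bounded in weak $L^p$. Since $2d/(2\nu+d)<p$, the last factor has bounded integral.

For the lower bound we recall the classical second-moment argument. Place $h^{-d}$ disjoint smooth bumps of width $h$ and unit height in $[0,1]^d$. Each bump, multiplied by $\pm H$ with $H=ch^{\nu-d/p}$, lies in the class. Draw one of these targets uniformly.

The average risk of an affine estimator depends only on the first two moments of the prior. We may therefore replace the prior by independent $\mathcal N(0,H^2h^d)$ coefficients. Each bump contains at most $Cnh^d$ inputs on average, so by Jensen's inequality the Bayes risk is at least $c/(H^{-2}h^{-d}+nh^d)$. Take $h\asymp n^{-1/(2\nu'+d)}$. ∎

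## C Further details about rows and columns

### C.1 Problem statement

Split the inputs into groups $G_1$ and $G_2$ of size $n'=n/2$. Let $G_2^+$ be a quarter of $G_2$. Set $\eta=-1/4$ on $G_1$, $\eta=1$ on $G_2^+$, and $\eta=-1$ on the rest of $G_2$. The labels on $G_2$ are thus deterministic, with mean $-1/2$.

Let $\Pi$ project onto the constants in $\mathbb R^{n'}$, and let $z$ be the unit vector proportional to $\eta+1/2$ on $G_2$. Define a block-diagonal Gram matrix $\Sigma$ with blocks

$$n'\Pi+(I-\Pi)\ \text{ on }G_1,\qquad n'\Pi+zz^\top\ \text{ on }G_2 .$$

The features are the columns of $\Sigma^{1/2}$. With $S_\lambda=\Sigma(\Sigma+\lambda)^{-1}$, equations (1) and (2) read

$$f_\lambda=S_\lambda y,\qquad\xi_\lambda=S_\lambda\zeta+\sqrt\lambda(\Sigma+\lambda)^{-1}\Sigma^{1/2}\theta_0,\qquad s_\lambda(x)^2=(S_\lambda)_{xx}.$$

Call $x$ *wrong* if its predicted label differs from $\operatorname{sign}\eta(x)$. The excess error is the average of $|\eta(x)|\mathbf 1\{x\text{ wrong}\}$.

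### C.2 Proof of Theorem 4.3

**Upper bounds.** On $G_1$ we have $|b_\lambda|\le\lambda/n'$ and $s_\lambda^2\le1/n'+1/\lambda$, and we take $\lambda=n^{2/3}$. On $G_2$ we have $|b_\lambda|\le2\lambda$ and $s_\lambda^2\le4/n'$, and we take $\lambda=1/n$. In both cases $B_\lambda+s_\lambda\le Cn^{-1/3}$. The error bounds of Corollary 3.2 and Proposition 3.3 are then below $1/4$. Each point is wrong with at most the failure probability stated there.

**A comparison between the groups.** The excess error is at least $1/8$ times the average of $\mathbf 1\{x\text{ wrong}\}+\mathbf 1\{x'\text{ wrong}\}$ over pairs $x\in G_1$, $x'\in G_2^+$. Fix such a pair. Let $\bar y$ be the mean label on $G_1$, and put $\alpha=n'/(n'+\lambda)$ and $\gamma=1/(1+\lambda)$. Then $\alpha\ge\gamma$ and

$$f_\lambda(x)=(\alpha-\gamma)\bar y+\gamma y_x,\qquad f_\lambda(x')=-\tfrac12(\alpha-\gamma)+\gamma .$$

The event $\mathcal E=\{y_x=1,\ \bar y\ge-1/2\}$ has probability at least $3/8-e^{-n'/32}\ge1/4$. On $\mathcal E$ we have $f_\lambda(x)\ge f_\lambda(x')$ for every $\lambda$, although the Bayes labels are $-1$ at $x$ and $+1$ at $x'$.

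**Rows.** The nonzero eigenvalues of $\Sigma$ are $1$ and $n'$. Projecting $\zeta$ and $\theta_0$ onto the two eigenspaces writes $\xi_\lambda(x)$ as a positive combination of four centered Gaussians that do not depend on $\lambda$. The same holds at $x'$, and the eight variables are independent.

So with probability at least $2^{-8}$, independently of $\mathcal E$, we have $\xi_\lambda(x)\ge0\ge\xi_\lambda(x')$ for every $\lambda$. On both events, every member has $F(x)\ge F(x')$, and any nondecreasing rule gets $x$ or $x'$ wrong. The expected excess error is at least $2^{-3}\cdot2^{-2}\cdot2^{-8}$.

**Columns and averaged blocks.** Let $f$ be $f_\lambda$ for a column, and the weighted average of the $f_\lambda$ for a block. On $\mathcal E$, either $f(x)\ge0$ or $f(x')\le0$. The seeds are symmetric, and the averaged score is odd and nondecreasing in the outputs. Given the labels, the corresponding point is therefore wrong with probability at least $1/2$. The expected excess error is at least $2^{-3}\cdot2^{-2}\cdot2^{-1}$. ∎

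## D Further details about the price of voting

### D.1 Preliminary lemma

Here $\|u\|^2=\frac12\int(u'^2+u^2)$. Define the *window* of a member as $k=1+\sqrt{n\lambda}\in(1,n+1]$.

**Lemma D.1.** *At the test point $0$:*

1. *all $w_i\ge0$, and $\sum_iw_i\le1$;*
2. *$w_i\ge1/(4k)$ for $|i|\le k/16$, and $s_\lambda^2\le32/k$;*
3. *under $\eta_N$ we have $0\le b_\lambda\le1$, and $b_\lambda\ge1/64$ if $k\ge64N$.*

*Proof.* Testing (3) with the negative part of $g$ shows that $g\ge0$. In the sense of distributions, (3) reads

$$\tfrac\lambda2(g-g'')+\sum_iw_i\delta_{x_i}=\delta_0 .$$

Integrating gives $\sum_iw_i\le1$. The function $g$ is even, and on $(0,\infty)$ it is convex and tends to zero. The jump at $0$ gives $-\lambda g'(0^+)=1-w_0$, so $|g'|\le1/\lambda$.

The function $u(x)=e^{-|x|\sqrt{n/\lambda}}$ has energy at most $1+2\sqrt{n\lambda}\le2k$. Cauchy–Schwarz in (3) therefore gives $w_0=s_\lambda^2\ge1/(2k)$. It follows that $w_i\ge w_0-|i|/(n\lambda)\ge w_0/2$ whenever $|i|\le(k-1)^2/(4k)$. This range contains all integers with $|i|\le k/16$. There are at least $k/16$ of them, so $w_0\le32/k$.

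Finally, $b_\lambda=\sum_{|i|>N}w_i$. If $k\ge64N$, at least $k/16$ integers satisfy $N<|i|\le k/16$. ∎

### D.2 Proof of the upper bound in Theorem 5.1

The stated ensemble has $\lambda_j\le n$, $\kappa_j\le\sqrt n$ and $s_{\lambda_j}\le C2^{-j^2/2}$. Let $q$ and $M_0$ be as in Appendix B with $d=m=1$. If $N<qM_0$, then $N\le C\log n$ and Theorem 3.1 with $j=0$ suffices.

Otherwise take $Q=[-N/n,N/n]$. Each subcell contains at least $N/(qM_0)$ inputs, which gives $n\lambda_*=2N^2/(q^2M_0)\ge1$. Since $\eta_N$ vanishes on $Q$, Lemma B.2 gives $|b_\lambda|\le s_\lambda$ for $\lambda\le\lambda_*$. Hence $B_{\lambda_*}=0$.

Let $j\le J$ be the largest index with $\lambda_j\le\lambda_*$. Then $2^{(j+1)^2}\ge cN/\log n$. This also holds when $j=J$, because $2^{(J+1)^2}>n$. Theorem 3.1 bounds the error by

$$C(\log n)^2\,2^{J-j-j^2/2}\le C(\log n)^2\,2^J\,2^{-(j+1)^2/2}\le C(\log n)^{5/2}\,2^JN^{-1/2}.\qquad∎$$

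### D.3 Proof of the lower bound in Theorem 5.1

We may assume $\Gamma\le2^{\sqrt{\log_2n}}$. Sums below run over the members, whose weights $a$ add up to one. Each output is $F=b+Y$, where $b$ is the bias and $Y$ is centered Gaussian with variance $\sigma^2$. By Lemma D.1, $0<\sigma^2\le(1+\kappa^2)s_\lambda^2\le64n/k$.

For the target $\eta_N$, put $t_N=\Gamma/\sqrt N$ and $V_N=\sum a\operatorname{sign}(F-t_N)$. If $V_N>0$, the median exceeds $t_N$ almost surely. Since $V_N\le1$,

$$\mathbb E(V_N)_+\le1/n. \tag{4}$$

**Notation.** Let $b_*=1/128$, and define

$$M=\max_{l\ge0}\sum_{2^l\le k<2^{l+1}}\frac a{\sigma\sqrt k},\qquad A(z)=\frac1M\sum_{k\ge z}a\,\psi(b_*/\sigma).$$

Thus $M$ measures the label noise that one dyadic range of windows passes into the vote. The function $A(z)$ is the voting power of windows at least $z$, relative to that noise.

Since $\sigma\sqrt k\le8\sqrt n$ and there are $O(\log n)$ ranges, $\epsilon:=1/(nM)\le C(\log n)/\sqrt n$. Using $\psi(u)\le u$ and summing a geometric series gives

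$$\sum_{k<z}a\,\psi(t/\sigma)\le5t\sqrt z\,M\qquad\text{for all }t,z>0. \tag{5}$$

**Step 1: the smoothest members must outvote the noise.** Take $N=n$, so that all biases vanish. Let $l$ attain the maximum in $M$. Let $Z$ be the sum of the $\varepsilon_i$ over $|i|\le2^l/16$, scaled to unit variance.

By Lemma D.1, the correlation $\rho$ between $Y$ and $Z$ is nonnegative for every member. For members in range $l$ it is at least $c/(\sigma\sqrt k)$. Each pair $(Y,Z)$ is jointly Gaussian, so

$$\mathbb E[\operatorname{sign}(Y)\mathbf 1_{Z>0}]=\frac{\arcsin\rho}\pi\ge\frac\rho\pi,\qquad\mathbb E|\operatorname{sign}(Y-t)-\operatorname{sign}Y|=\psi(t/\sigma).$$

By (4), $\mathbb E[V_n\mathbf 1_{Z>0}]\le1/n$. Therefore $c_1M\le1/n+\sum a\psi(t_n/\sigma)$ for an absolute constant $c_1\in(0,1]$.

Split this sum at $z_0=(c_1/20)^2n/\Gamma^2$. By (5), the windows below $z_0$ contribute at most $c_1M/4$. Since $t_n\le b_*$, the others contribute at most $MA(z_0)$. As $\epsilon\le c_1/4$ for large $n$,

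$$A(z_0)\ge a_0:=c_1/2. \tag{6}$$

**Step 2: voting power must keep doubling.** Let $C_1=(12/b_*)^2$, $z\in[C_1\Gamma^2,n]$ and $0<z'\le z$. Take $N=\lfloor z/64\rfloor$, so that $t_N\le12\Gamma/\sqrt z\le b_*$. By (4),

$$\mathbb EV_N=\sum a\,\psi\big((b-t_N)/\sigma\big)\le1/n .$$

By Lemma D.1, members with $k\ge z$ have $b-t_N\ge b_*$. Members with $z'\le k<z$ have $b-t_N\ge-b_*$. For $k<z'$ we use $b\ge0$ and (5). Dividing by $M$ gives

$$A(z')\ge2A(z)-60\Gamma\sqrt{z'/z}-\epsilon. \tag{7}$$

In particular, the choice $z'=z$ gives

$$A(z)\le61\Gamma. \tag{8}$$

**Step 3: counting the doublings.** Put $W=120\Gamma(\log n)/a_0$, $u=\log_2W$ and $I=\lfloor u\rfloor$. For large $n$ we have $I\le\log n$. Define $z_{i+1}=z_i(2^i/W)^2$ for $0\le i<I$. This sequence decreases from $z_0\le n$.

Suppose that $z_I\ge C_1\Gamma^2$. Then (7) applies at every step. Since $\epsilon\le a_0/(2\log n)$, it gives

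$$2^{-(i+1)}A(z_{i+1})\ge2^{-i}A(z_i)-\frac{a_0}{2\log n}.$$

Together with (6), this yields $A(z_I)\ge a_02^{I-1}\ge30\Gamma\log n$, contradicting (8).

Hence $z_I<C_1\Gamma^2$, and so $z_0/z_I\ge n/W^4$ for large $n$. On the other hand,

$$\log_2(z_0/z_I)=2\sum_{i<I}(u-i)=I(2u+1-I)\le(u+\tfrac12)^2 .$$

Therefore $\log_2n\le(u+\frac12)^2+4u\le(u+3)^2$. This says $W\ge2^{\sqrt{\log_2n}}/8$, which is the claimed bound on $\Gamma$. ∎
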